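# Sharp Regret Bounds for Quality-Aware Online Pricing of Crowdsensed Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—A buyer with budget $B$ posts data-dependent prices to $T$ workers whose costs are private and at most $M$. Tian *et al.* bound the resulting regret by $O(\max\{\sqrt T,T\theta/\sqrt B\})$, where $\theta$ is a cost-weighted mean gradient norm. We study the minimax regret against a fixed hypothesis in a ball of radius $D$, as $B\to\infty$ with $B\ln T=o(T)$ and all other parameters fixed. For squared loss and data chosen independently of the buyer, it is asymptotic to $\pi^2D^2\kappa T/(4B)$. For $\alpha$-strongly convex losses, gradients at the played points bounded by $G\ge\alpha D$, and workers who may react to the buyer, it is asymptotic to $2G^2\kappa T/(\alpha B)$. In the same setting without curvature, it is $GDT\sqrt{\kappa/B}$ up to a factor that lies between $0.31$ and $1$ and tends to $1$ with the dimension. The constant $\kappa$ is explicit for arbitrary costs and equals $M/2$ for scalar data. For a known, finitely supported cost law it is the value of a minimax problem. Our mechanisms for these bounds never exceed the budget, while the lower bounds allow it to hold only in expectation.**

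***Index Terms*—Data acquisition, online learning, posted prices, minimax regret.**

## I. Introduction

Fingerprinting localization needs the mean received signal strength (RSS) at many locations. Crowdsensing supplies the readings, but workers must be paid, their costs are private, and an unsold reading stays hidden. The buyer therefore has to learn and set prices at the same time.

Tian *et al.* [1], building on Abernethy *et al.* [2], combine random prices with importance-weighted online gradient descent (OGD). Their Theorem 3 gives a price distribution that depends on a datum through the size of its gradient. With the budget met in expectation, their Theorem 4 bounds the regret by

$$O\Big(\max\Big\{\sqrt T,\frac{T\theta}{\sqrt B}\Big\}\Big),\qquad \theta=\mathbb E\,\frac1T\sum_t\|\nabla\ell_t(h_t)\|\,(2\sqrt M-\sqrt{c_t}).\tag{1}$$

We quote the bound with their parameter $\beta$ set to $0$, as in their comparisons with other mechanisms.

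This analysis optimizes one upper bound within one family of mechanisms. It does not use curvature, although the Gaussian RSS model of [1] measures deviation by squared distance. It also discards refusals, although a refusal is informative when the price depends on the datum. We optimize over all posted-price mechanisms and make three contributions.

First, we identify the price $\kappa$ of one unit of information (Theorems 1 and 2). For arbitrary costs in $[0,M]$ and data in $\mathbb R^d$,

$$\kappa=\frac{M}{1+m_d^2},\qquad m_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}.\tag{2}$$

It is attained by paying only for data in a random hemisphere and learning from both sales and refusals. We also characterize $\kappa$ for every known, finitely supported law of positive costs.

Second, we determine the minimax regret when $B\to\infty$ and $B\ln T=o(T)$ (Theorem 3). With curvature the order is $T/B$, with no logarithmic factor. We find the exact leading constant for squared loss with oblivious workers, and for strongly convex losses with reactive workers. For general convex losses with reactive workers, the ratio of our lower and upper bounds tends to $1$ as the dimension grows.

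Third, we improve (1) in its own terms (Theorem 7). With $\theta$ given and the budget met in expectation, as in [1], one mechanism recovers (1) for convex losses and has regret $O(T\theta/B+\ln T)$ for strongly convex losses.

Section II reviews earlier work and Section III sets up the model. Section IV evaluates price menus, Section V presents the mechanism, and Section VI proves the regret bounds. Section VII tabulates the constants and Section VIII concludes.

## II. Related Work

*Online Data Procurement:* The closest work is [1] and [2]. For Lipschitz convex losses, [2] obtains regret of order $T\sqrt{\gamma/B}$ and a lower bound of order $T\gamma/\sqrt B$, where $\gamma\le1$ depends on the costs and gradients. Our worst-case rate for curved losses is smaller by a factor of order $\sqrt B$. We do not treat adaptation to an unknown sequence of low costs. Recent work considers label markets [6] and paid noisy features [7], with different purchase models.

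*Pricing for Estimation:* Roth and Schoenebeck [3] and Chen *et al.* [4] design surveys for inverse-probability estimators when the cost law is known. The rule of buying with probability inversely proportional to the square root of the virtual cost, used in Theorem 1(iii), comes from that work. Chen and Zheng [5] remove the prior, and also use a spending rate that decreases with time.

*Online Learning:* With equal costs and prices that ignore the data, the problem is label-efficient prediction, where $n$ labels give regret of order $T/\sqrt n$ [8]; see [9] for data-dependent refinements. Our step sizes follow [10], [11], and our loss class follows [12]. Uniform sampling combined with [10] gives $O((T/n)\ln T)$ for strongly convex losses. We know of no earlier sharp constants under a budget.

*Estimation Under Information Constraints:* Learning from silence is the idea behind censoring sensors [13]. Random hemispheres and symmetrization by rotations appear in locally private mean estimation [14], [15]. Our lower bounds use the van Trees method [16], which has been applied to quantized data [17] and to drifting parameters [18]. Here the constraint on information comes from payments.

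## III. System Model

**TABLE I. Notation**

| Symbol | Definition |
|---|---|
| $\mathcal H$ | Ball of radius $D$ about $0$ in $\mathbb R^d$ |
| $h_t,\ell_t,c_t$ | Hypothesis, loss and cost in round $t$ |
| $\psi_t$ | Price menu |
| $B,M$ | Budget and maximum cost |
| $\kappa$ | Price of one unit of information |
| $n,N$ | $B/M$ and $B/\kappa$ |
| $\sigma$ | Uniform law on the unit sphere of $\mathbb R^d$ |

*Purchase Model:* In round $t$ the buyer picks $h_t\in\mathcal H$, and a worker arrives with a loss $\ell_t$ and a cost $c_t$. Without seeing either, the buyer draws a menu $\psi_t$, a measurable function assigning a nonnegative price to each possible loss. If $\psi_t(\ell_t)\ge c_t$, the buyer pays $\psi_t(\ell_t)$ and sees $(\ell_t,c_t)$. Otherwise it learns only that no sale occurred. This is the protocol of [2], which also describes [1].

*Worker Model:* Workers are *oblivious* if the possibly random sequence $(\ell_t,c_t)$ is independent of the buyer's randomization. They are *reactive* if $(\ell_t,c_t)$ may depend on $h_t$ and on earlier rounds, but not on the fresh randomness in $\psi_t$. We consider two cost models.

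- **(A)** Costs are arbitrary in $[0,M]$.
- **(K)** Given $h_t$ and the earlier rounds, $c_t$ has a known law $F$ with finite support in $(0,M]$. The loss may depend arbitrarily on the cost.

*Online Learning Model:* The regret is

$$R=\sup_{u\in\mathcal H}\mathbb E\sum_{t=1}^T\big(\ell_t(h_t)-\ell_t(u)\big).$$

For a fixed data sequence this is the expected regret of [1]. We consider two loss classes.

- **Squared loss:** $\ell_t(h)=\|h-P_t\|^2$ with $P_t\in\mathcal H$. Here $P_t$ is a centered, bounded RSS reading from $d$ access points.
- **Class $\mathcal C(\alpha,G)$**, where $\alpha\ge0$ and $\alpha D\le G$: each $\ell_t$ is $\alpha$-strongly convex on $\mathcal H$, and a designated subgradient $g_t$ at $h_t$ has norm at most $G$.

The case $\alpha=0$ is ordinary convexity. The class contains all $\alpha$-strongly convex losses with subgradients bounded by $G$ on $\mathcal H$, and for such losses $\alpha D\le G$ holds automatically. The buyer knows the class and its parameters.

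## IV. Quality Evaluation of Price Menus

This section measures how much a menu reveals per unit of money. It then shows that this quantity limits every mechanism.

### A. Information per Unit Payment

Draw $x\sim\sigma$ and $c\sim F$ independently. For a menu $\psi$ on the sphere, let $S=\{\psi(x)\ge c\}$ be the event of a sale. The outcome $O$ equals $(x,c)$ on $S$ and a null symbol otherwise. For a real function $w$ on the support of $F$, put

$$Y_\psi=\mathbb E[w(c)x\mid O],\qquad I_w(\psi)=\mathbb E\|Y_\psi\|^2,\qquad C(\psi)=\mathbb E[\psi(x)1_S].$$

Since $\mathbb E[w(c)x]=0$,

$$I_w(\psi)=\mathbb E[w^21_S]+\frac{\|\mathbb E[wx1_S]\|^2}{1-\Pr(S)},\tag{3}$$

with $0/0=0$. The second term is the information in a refusal. Define

$$\frac1{\kappa_d(F)}=\inf_{w:\ \mathbb Ew(c)=1}\ \sup_{\psi:\ C(\psi)>0}\frac{I_w(\psi)}{C(\psi)}.\tag{4}$$

Prices above $M$ can be lowered to $M$ without changing $O$, so they are not needed in (4). We set $\kappa=\kappa_d(F)$ under (K), and define $\kappa$ by (2) under (A). Note that $m_d=\int|x_1|\,d\sigma$, so $m_d^2\le1/d$.

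**Lemma 1:** Every measurable subset $A$ of the sphere satisfies $\|\int_Ax\,d\sigma\|^2\le m_d^2\,\sigma(A)(1-\sigma(A))$. Consequently,

$$I_w(\psi)\le(1+m_d^2)\,\mathbb E[w^21_S].\tag{5}$$

*Proof:* For $d=1$ the first claim is immediate. Let $d\ge2$. Among sets of measure $s$, the norm of the integral is maximized by a cap $\{x_1>y\}$. Call the maximum $i(s)$. Since $i(s)=i(1-s)$, we may take $s\le1/2$.

The density of $x_1$ is $k(1-y^2)^{(d-3)/2}$ for a constant $k$. Hence $i=k(1-y^2)^{(d-1)/2}/(d-1)$, $i'(s)=y$, and

$$(i^2)''=2y^2-\frac{2(1-y^2)}{d-1}.$$

This decreases in $s$, so $H(s)=m_d^2s(1-s)-i(s)^2$ has a convex derivative on $[0,1/2]$. As $H'(1/2)=0$, the set $\{H'\le0\}$ is an interval ending at $1/2$. Thus $H$ first rises and then falls. Since $H(0)=H(1/2)=0$, we get $H\ge0$.

For (5), let $s(c)=\sigma\{\psi\ge c\}$. Then

$$\|\mathbb E[wx1_S]\|\le m_d\,\mathbb E\big[|w|\sqrt{s(1-s)}\big]\le m_d\sqrt{\mathbb E[w^2s]\,\mathbb E[1-s]}.$$

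Substitute this in (3). ∎

A *probe* is a random menu on the unit ball, with prices in $[0,M]$, together with an estimate $\hat x$ computed from the menu's random bits and the outcome. For every $\|x\|\le1$ and every admissible cost $c$, we require

$$\mathbb E\hat x=x,\qquad \mathbb E[\text{payment}]\le p(c),\qquad \mathbb E\|\hat x\|^2\le v(c).$$

Let $p$ and $v$ be the $F$-averages of $p(c)$ and $v(c)$ under (K), and their suprema under (A).

It suffices to construct probes for unit vectors. Using a uniform variable drawn by the buyer, the menu can first replace $x$ by $\pm x/\|x\|$ with probabilities $(1\pm\|x\|)/2$. For $x=0$ it uses any fixed direction.

Let $\Phi$ be the greatest convex minorant of the points $(0,0)$ and $(F(c),cF(c))$, with $c$ in the support of $F$. Its slope $\phi(c)$ on $[F(c^-),F(c)]$ is the ironed virtual cost. Put $\bar\kappa=(\mathbb E\sqrt{\phi(c)})^2$.

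**Theorem 1:**

(i) Under (A) there is a probe with $p=M/2$ and $v=2/(1+m_d^2)$, so that $pv=\kappa$. This value equals $\kappa_d(F)$ for the point mass at $M$.

(ii) Under (K), for every $\delta>0$ there is a probe with $pv\le(1+\delta)\kappa$.

(iii) $\bar\kappa/(1+m_d^2)\le\kappa_d(F)\le\bar\kappa\le M$.

*Proof:* (i) Draw $e\sim\sigma$. Offer $M$ if $\langle e,x\rangle>0$, and $0$ otherwise. Set

$$\hat x=\frac{2}{1+m_d^2}\times\begin{cases}x,&\text{after a sale at price }M,\\-m_d\,e,&\text{otherwise.}\end{cases}$$

Since $\mathbb E[e\,1\{\langle e,x\rangle\le0\}]=-m_dx/2$, we have $\mathbb E\hat x=x$. The values of $p$ and $v$ follow directly. For the point mass at $M$, we have $w=1$, and (5) gives $I_1\le(1+m_d^2)C/M$. A hemisphere attains equality.

(iii) The function $\phi$ is positive and nondecreasing, and

$$\mathbb E[\phi(c)1\{c\le y\}]=\Phi(F(y))\le yF(y)\qquad(y\ge0).$$

Equality holds at the largest support point and at each support point after which $\phi$ increases. In particular $\bar\kappa\le\mathbb E\phi\le M$. For $w=\sqrt{\phi/\bar\kappa}$, the display gives $\mathbb E[w^21_S]\le C(\psi)/\bar\kappa$, and (5) yields the first inequality.

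For the second, draw a constant price $y$ on the support with $\Pr[y\ge c]=\sqrt{\phi_{\min}/\phi(c)}$. Its atoms are points of equality, so the mean of $C$ is $\sqrt{\phi_{\min}\bar\kappa}$. For any $w$ with $\mathbb Ew=1$, Cauchy–Schwarz shows that the mean of $I_w$ is

$$\sqrt{\phi_{\min}}\ \mathbb E[w^2/\sqrt\phi]\ge\sqrt{\phi_{\min}/\bar\kappa}.$$

Hence some constant price has $I_w/C\ge1/\bar\kappa$.

(ii) Regard $w$ as a vector, and let $f$ be the probability vector of $F$. Write $I_w(\psi)/C(\psi)=w^\top Q_\psi w$. The matrices $Q_\psi$ are positive semidefinite. They are uniformly bounded, by (5) and $C\ge c_{\min}\Pr(S)$. Let $\mathcal Q$ be their convex hull.

The function $w^\top Qw$ is continuous, linear in $Q$ on the compact convex set $\overline{\mathcal Q}$, and convex in $w$. By the minimax theorem [19], some $Q^*\in\overline{\mathcal Q}$ has $\inf_{f^\top w=1}w^\top Q^*w=1/\kappa$. Moving $Q^*$ slightly toward a relative interior point gives a finite mixture $Q=\sum_j\lambda_jQ_{\psi_j}$ with

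$$\mu:=\min_{f^\top w=1}w^\top Qw\ge\frac1{(1+\delta)\kappa}.$$

Fix a minimizer $w$. It satisfies $Qw=\mu f$.

Choose $j$ with probability $p\lambda_j/C(\psi_j)$, where $p$ is the normalizing constant. Draw a uniformly random orthogonal matrix $U$ and post $x\mapsto\psi_j(Ux)$. Output $\hat x=(p\mu)^{-1}U^\top Y_{\psi_j}$, evaluated at the outcome of $(Ux,c)$.

As $Ux$ is uniform, the expected payment and the second moment depend only on $c$. Their $F$-averages are $p$ and $v=(p\mu)^{-2}p\,w^\top Qw=1/(p\mu)$. Thus $pv=1/\mu$.

By orthogonal equivariance, $\mathbb E[\hat x\mid x,c]=\chi(c)x$ for a scalar $\chi(c)$. For every vector $w'$,

$$\mathbb E[w'(c)\chi(c)]=\mathbb E\langle w'(c)x,\hat x\rangle=\mu^{-1}w'^\top Qw=w'^\top f.$$

Therefore $\chi\equiv1$, and the estimate is unbiased. ∎

### B. Estimation Error Analysis

In all lower bounds under (A), we let $F$ be the point mass at $M$. Fix $\delta\in(0,1/8)$. By (4), there is a $w$ with $\mathbb Ew=1$ and

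$$I_w(\psi)\le\frac{C(\psi)}{(1-\delta)\kappa}\quad\text{for every }\psi.\tag{6}$$

Put $W=\max|w|\ge1$ and $\hat N=N/(1-\delta)^3$.

Let $\xi_1,\dots,\xi_K\in\mathbb R^d$ be independent hidden vectors with compactly supported $C^1$ densities $f_i$. Put $J_i=\mathbb E\|\nabla\ln f_i(\xi_i)\|^2$. Worker $t$ draws $c_t\sim F$, and then a unit vector $x_t$ whose density with respect to $\sigma$ is

$$1+d\,w(c_t)\langle\nu_t,x\rangle,\qquad \nu_t=\nu_t^0+\sum_ia_{ti}\xi_i,\qquad dW\|\nu_t\|\le\delta.\tag{7}$$

The vector $\nu_t^0$ and the scalars $a_{ti}$ are determined by the buyer's view before the sale. The loss is determined by that view and $x_t$. Given $\xi$ and the past, $x_t$ has mean $\nu_t$.

Consider any mechanism with expected total payment at most $B$. Let $\rho_t$ be its expected payment in round $t$ divided by $B$, so that $\sum_t\rho_t\le1$.

**Theorem 2:** Let $\zeta_1+\dots+\zeta_j=1$, and let the constants $z_s$ satisfy $|\sum_{i\le j}a_{si}\zeta_i|\le z_s$. Every bounded estimate $\tilde h$ formed before the sale in round $t$ satisfies

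$$\mathbb E\Big\|\tilde h-\sum_{i\le j}\xi_i\Big\|^2\ge\Big(\sum_{i\le j}\frac{\zeta_i^2J_i}{d^2}+\hat N\sum_{s<t}z_s^2\rho_s\Big)^{-1}.$$

*Proof:* Include the buyer's random bits in its view, and reveal $x_s$ on each sale. Each menu is then a function of $x_s$. Let $\mathbb E_0$ denote expectation under the reference law of Section IV-A. Relative to that law, the outcome of round $s$ has likelihood

$$L_s=1+d\langle\nu_s,Y_{\psi_s}\rangle\ge1-\delta.$$

The joint density of $\xi$ and the outcomes is $\prod_if_i\prod_{s<t}L_s$. Apply $\sum_{i\le j}\zeta_i\nabla_{\xi_i}$ to its logarithm to obtain

$$Z=\sum_{i\le j}\zeta_i\nabla\ln f_i(\xi_i)+\sum_{s<t}d\Big(\sum_{i\le j}a_{si}\zeta_i\Big)\frac{Y_{\psi_s}}{L_s}.$$

Integration by parts gives $\mathbb E\langle\tilde h-\sum_{i\le j}\xi_i,Z\rangle=d$.

The prior terms of $Z$ are independent and centered. The term of round $s$ is centered given $\xi$ and the past, because $\mathbb E_0Y_{\psi_s}=0$. All terms are therefore orthogonal.

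The conditional second moment of the term of round $s$ is at most $d^2z_s^2I_w(\psi_s)/(1-\delta)$. The conditional expected payment in that round is at least $(1-\delta)C(\psi_s)$. By (6),

$$\mathbb E\|Z\|^2\le\sum_{i\le j}\zeta_i^2J_i+d^2\hat N\sum_{s<t}z_s^2\rho_s.$$

Cauchy–Schwarz completes the proof. ∎

We use priors proportional to $(1-\|\xi\|^2/r^2)_+^k$ with $k>1$. Then $\|\xi\|^2/r^2$ has law $\mathrm{Beta}(d/2,k+1)$, which gives

$$J=\frac{k}{k-1}\cdot\frac{d(d+2k)}{r^2},\qquad \mathbb E\|\xi\|^2=\frac{dr^2}{d+2k+2}.$$

For $k=1+\sqrt{(d+2)/2}$ we obtain

$$\frac J{d^2}=\frac1{(\omega_dr)^2},\qquad \omega_d:=\frac{\sqrt d}{\sqrt{d+2}+\sqrt2}.\tag{8}$$

Here $\omega_d>0.31$ and $\omega_d\to1$ as $d\to\infty$. For $k=1/\delta$ we obtain

$$J\cdot\mathbb E\|\xi\|^2\le d^2/(1-\delta).\tag{9}$$

## V. Quality-Aware Online Pricing Mechanism Design

This section combines a probe with a learning rule and a spending schedule.

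### A. Learning Rule

For $N>0$, let $\varepsilon(N)=\varepsilon(N,D)$ be the positive root of

$$\frac{\varepsilon^2}{D^2}+\frac{\alpha\varepsilon}2=\frac{G^2}N.\tag{10}$$

It equals $GD/\sqrt N$ when $\alpha=0$. When $\alpha>0$, it is at most $2G^2/(\alpha N)$ and is asymptotic to this value as $N\to\infty$. Substitution in (10) shows that, for $0<\omega\le1$,

$$\varepsilon(\omega N)\le\varepsilon(N)/\omega,\qquad \varepsilon(N,\omega D)\ge\omega\,\varepsilon(N,D).\tag{11}$$

For $\mathcal C(\alpha,G)$ we use $h_1=0$ and $h_{t+1}=\operatorname{proj}_{\mathcal H}(h_t-\eta_t\hat g_t)$, where $\eta_t=1/(a+\alpha t)$. Define

$$r_t(u)=\langle g_t,h_t-u\rangle-\frac\alpha2\|h_t-u\|^2\ \ge\ \ell_t(h_t)-\ell_t(u).$$

Since projection is nonexpansive,

$$\langle\hat g_t,h_t-u\rangle\le\frac{\|h_t-u\|^2-\|h_{t+1}-u\|^2}{2\eta_t}+\frac{\eta_t}2\|\hat g_t\|^2.$$

If $\hat g_t$ is conditionally unbiased for $g_t$, telescoping gives the usual bound

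$$\mathbb E\sum_tr_t(u)\le\frac{aD^2}2+\frac12\sum_t\eta_t\,\mathbb E\|\hat g_t\|^2.\tag{12}$$

Let $\Lambda=1$ if $\alpha=0$, and $\Lambda=2+\ln T$ otherwise.

**Lemma 2:** Given $\tau\in(0,T]$ and $N>0$, put $\varepsilon=\varepsilon(N)$ and

$$z=\tau\Big(\alpha+\frac{4\varepsilon}{D^2}\Big),\qquad a=\frac{(z-\alpha\tau)^2}{4z},\qquad \Xi=\frac{2\tau}{\sqrt z}.$$

If $\lambda_t\in[0,1]$ and $\sum_t\lambda_t\le\tau$, then

$$\sum_t\lambda_t\sqrt{\eta_t}\le\Xi,\qquad \frac{aD^2}2+\frac{G^2\Xi^2}{2N}=\tau\varepsilon,\qquad \frac{G^2}2\sum_t\lambda_t\eta_t\le\Lambda N\varepsilon.$$

*Proof:* We have $a+\alpha\tau=(z+\alpha\tau)^2/(4z)$, so $\sqrt a+\sqrt{a+\alpha\tau}=\sqrt z$. By monotonicity, the first sum is at most $\int_0^\tau(a+\alpha s)^{-1/2}ds=\Xi$.

The middle expression equals $(2\tau^2/z)(\varepsilon^2/D^2+G^2/N)$, which is $\tau\varepsilon$ by (10). In particular $2G^2\tau/z\le N\varepsilon$.

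Finally, $\eta_t\le\max\{1,\tau/t\}/(a+\alpha\tau)$, and $\eta_t=1/a$ when $\alpha=0$. Hence $\sum_t\lambda_t\eta_t\le\Lambda\tau/(a+\alpha\tau)\le4\Lambda\tau/z$. ∎

### B. Online Pricing Scheme

Assume $n=B/M\ge16$, fix a probe, and put

$$B'=B-M-2\sqrt{MB\ln n}>0,\qquad N'=B'/(pv).$$

The probe's target $x_t$ and the spending shares $\rho_t$, which sum to one, are chosen as follows.

- For $\mathcal C(\alpha,G)$, take $x_t=g_t/G$ and $\rho_t\propto\sqrt{\eta_t}$. Tune $\eta_t$ by Lemma 2 with parameters $(T,N')$.
- For squared loss, take $x_t=P_t/D$ and $\rho_t\propto\sqrt{V_t}$, where $V_t=\sum_{s=t}^Ts^{-2}$.

**Algorithm 1: Paced Probing Mechanism.** Set $h_1=0$. For $t=1,\dots,T$:

1. Play $h_t$, and toss a coin with heads probability $q_t=\min\{1,B'\rho_t/p\}$.
2. On heads, if at most $B-M$ has been spent, apply the probe to $x_t$ and set $\tilde x_t=\hat x/q_t$. Otherwise post price $0$ and set $\tilde x_t=0$.
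3. For $\mathcal C(\alpha,G)$, update by OGD with $\hat g_t=G\tilde x_t$. For squared loss, set $h_{t+1}=\operatorname{proj}_{\mathcal H}\big(\frac Dt\sum_{s\le t}\tilde x_s\big)$.

The algorithm never spends more than $B$. Its *uncapped run* omits the spending test in step 2.

**Lemma 3:** In the uncapped run, $\tilde x_t$ is conditionally unbiased for $x_t$, and $\mathbb E\|\tilde x_t\|^2\le v+1/(N'\rho_t)$. The two runs coincide with probability at least $1-n^{-2}$.

*Proof:* Unbiasedness holds by construction, and $\mathbb E\|\tilde x_t\|^2\le v/q_t\le v+pv/(B'\rho_t)$.

Uncapped payments lie in $[0,M]$, and their conditional means sum to at most $B'$. Their conditional variances therefore sum to at most $MB'$. Freedman's inequality [20] states that a martingale starting at $0$, with increments at most $M$ and total conditional variance at most $V$, exceeds $s$ with probability at most $\exp(-s^2/(2V+2Ms/3))$. With $s=2\sqrt{MB\ln n}$, the uncapped total exceeds $B-M$ with probability at most $\exp(-s^2/(2MB))=n^{-2}$. ∎

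## VI. Data Pricing With Budget Constraints

We treat the two scenarios of [1]: minimizing regret for a given budget, and minimizing the budget for a given regret.

### A. Regret Minimization With Fixed Budget

*1) Problem Formulation:* Let $R^*$ be the infimum, over mechanisms, of the worst-case regret. The following theorem is our main result. It holds whether the budget is imposed on every run or only in expectation.

**Theorem 3:** Assume (A) or (K). Let $B\to\infty$ and $B\ln T/T\to0$, with all other parameters fixed.

(a) For squared loss and oblivious workers,

$$R^*=(1+o(1))\,\frac{\pi^2}4\,\frac{D^2\kappa T}B.$$

(b) For $\mathcal C(\alpha,G)$ with $\alpha>0$ and reactive workers,

$$R^*=(1+o(1))\,\frac{2G^2}\alpha\,\frac{\kappa T}B.$$

(c) For $\mathcal C(0,G)$ and reactive workers,

$$(\omega_d-o(1))\,GDT\sqrt{\kappa/B}\le R^*\le(1+o(1))\,GDT\sqrt{\kappa/B}.$$

The upper bounds in (b) and (c) also cover oblivious workers. We derive the theorem from the next three results.

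*2) Regret Analysis:*

**Theorem 4:** Let $n\ge16$. For $\mathcal C(\alpha,G)$ and reactive workers, Algorithm 1 satisfies

$$R\le\varepsilon(N')\,(T+v\Lambda N')+\frac{6GDT}{n^2}.\tag{13}$$

For squared loss and oblivious workers, it satisfies

$$R\le\frac{\pi^2D^2(\sqrt T+1)^2}{4N'}+(4+v)D^2(1+\ln T)+\frac{4D^2T}{n^2}.\tag{14}$$

*Proof:* Consider first the uncapped run for $\mathcal C(\alpha,G)$. By Lemma 3, the right side of (12) is at most

$$\frac{aD^2}2+\frac{G^2}{2N'}\Big(\sum_t\sqrt{\eta_t}\Big)^2+\frac{vG^2}2\sum_t\eta_t.$$

Lemma 2 with $\lambda_t=1$ bounds this by $\varepsilon(N')(T+v\Lambda N')$. Since $\alpha D\le G$, each $r_t(u)$ lies in $[-4GD,2GD]$. The cap therefore adds at most $6GDT/n^2$.

For squared loss, let $\bar P_t$ be the mean of $P_1,\dots,P_t$, with $\bar P_0=0$. Given the workers' sequence, the errors $D\tilde x_s-P_s$ of the uncapped run are independent and centered. Projection onto $\mathcal H$ does not increase the distance to $P_{t+1}$, so

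$$\mathbb E\|h_{t+1}-P_{t+1}\|^2\le\mathbb E\|\bar P_t-P_{t+1}\|^2+\frac{D^2}{t^2}\sum_{s\le t}\mathbb E\|\tilde x_s\|^2.$$

The identity $\sum_t\|P_t-\bar P_T\|^2=\sum_t(1-1/t)\|P_t-\bar P_{t-1}\|^2$ shows that the first terms contribute at most $4D^2(1+\ln T)$ to the regret. The second terms contribute at most

$$D^2\sum_sV_s\Big(v+\frac1{N'\rho_s}\Big)=D^2v\sum_sV_s+\frac{D^2}{N'}\Big(\sum_s\sqrt{V_s}\Big)^2.$$

Here $\sum_sV_s=\sum_t1/t\le1+\ln T$. Also $V_1\le2$, and $V_s\le1/(s-1)-1/T$ for $s\ge2$. Thus

$$\sum_s\sqrt{V_s}\le\sqrt2+\int_0^T\sqrt{\frac1y-\frac1T}\,dy\le\frac\pi2(\sqrt T+1).$$

Each loss lies in $[0,4D^2]$, so the cap adds at most $4D^2T/n^2$. ∎

The first lower bound uses workers whose gradients point toward a hidden target more strongly as time passes.

**Theorem 5:** Let $\delta$ and $W$ be as in Section IV-B. Suppose $T\ge1/\delta$ and $\sqrt N\ge16dW/(\omega_d\delta^3)$. For every mechanism that meets the budget in expectation, some reactive workers in $\mathcal C(\alpha,G)$ force

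$$R\ge(1-8\delta)\,T\,\varepsilon(N,\omega_dD).$$

*Proof:* **Parameters.** Let $r=\min\{D,\delta^2G/(8dW\alpha)\}$, with $r=D$ if $\alpha=0$. Put

$$D_0=\omega_dr,\qquad \varepsilon_0=\varepsilon(N,D_0),\qquad b_0=\frac\alpha2+\frac{\varepsilon_0}{D_0^2}=\frac{G^2}{N\varepsilon_0},\qquad y_0=\frac1{b_0}.$$

The function $\varphi(y)=2y-\alpha y^2/2$ is increasing on $[0,y_0]$, where it satisfies $y\le\varphi(y)\le2y$. The two expressions for $b_0$ give

$$\varphi(y_0)=\varepsilon_0\Big(\frac{y_0^2}{D_0^2}+\frac N{G^2}\Big).\tag{15}$$

Let $T_1=\lfloor(1-\delta)T\rfloor$. For $t\le T_1$, define $y_t\in(0,y_0]$ by $\varphi(y_t)=(1-t/T)\varphi(y_0)$. For later rounds put $y_t=y_{T_1}$. Then $b_t:=1/y_t$ lies in $[b_0,2b_0/\delta]$, and $\gamma_t:=b_t-\alpha/2$ is positive.

**Workers.** Draw $u=\xi_1$ from the prior (8) of radius $r$. If $\|h_t\|\le3r$, use (7) with $\nu_t=b_t(h_t-u)/G$, and let

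$$\ell_t(h)=G\langle x_t,h\rangle+\frac\alpha2\|h-h_t\|^2.$$

Otherwise set $\nu_t=0$ and use the same loss with $h_t/\|h_t\|$ in place of $x_t$. In both cases $\|g_t\|=G$.

Since $b_0\le\alpha/2+G/(D_0\sqrt N)$,

$$dW\|\nu_t\|\le\frac{4dWrb_t}G\le\frac{8dW}\delta\Big(\frac{\alpha r}{2G}+\frac1{\omega_d\sqrt N}\Big)\le\delta.$$

This verifies (7) and shows that $rb_t\le G$.

**Regret in one round.** If $\|h_t\|\le3r$, the conditional expected regret against $u$ is $\gamma_t\|h_t-u\|^2$. If $\|h_t\|>3r$, the regret is

$$(G-\alpha\|h_t\|)\Big\langle\frac{h_t}{\|h_t\|},h_t-u\Big\rangle+\frac\alpha2(\|h_t\|^2-\|u\|^2)\ge\Big(G-\frac{\alpha\|h_t\|}2\Big)(\|h_t\|-r)\ge Gr,$$

where we used $\alpha D\le G$. Moreover $Gr\ge\gamma_t\|u\|^2$.

Put $\tilde h_t=h_t1\{\|h_t\|\le3r\}$. Round $t$ thus contributes at least $\gamma_t\mathbb E\|\tilde h_t-u\|^2$. By Theorem 2 with $z_s=b_s/G$, this is at least $\gamma_t/\mathcal J_t$, where

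$$\mathcal J_t=\frac1{D_0^2}+\frac{\hat N}{G^2}\sum_{s<t}b_s^2\rho_s.$$

**Summation.** The function $2y/\varphi'(y)$ is increasing and equals $1/\gamma_t$ at $y_t$. For $t\le T_1$,

$$y_{t-1}^2-y_t^2=\int_{y_t}^{y_{t-1}}\frac{2y}{\varphi'(y)}\,\varphi'(y)\,dy\ge\frac{\varphi(y_0)}{T\gamma_t}.$$

Hence $\sum_{s<t\le T_1}1/\gamma_t\le Ty_s^2/\varphi(y_0)$ for each $0\le s\le T_1$. Using $b_sy_s=1$, $\sum_s\rho_s\le1$ and (15),

$$\sum_{t\le T_1}\frac{\mathcal J_t}{\gamma_t}\le\frac T{\varphi(y_0)}\Big(\frac{y_0^2}{D_0^2}+\frac{\hat N}{G^2}\Big)\le\frac T{(1-\delta)^3\varepsilon_0}.$$

By Cauchy–Schwarz, the regret averaged over $u$ is at least

$$(1-\delta)^3\varepsilon_0T_1^2/T\ge(1-7\delta)T\varepsilon_0.$$

Some value of $u$ attains at least this average. If $r=D$, we are done. If $r<D$, the hypothesis on $N$ gives $b_0\le(1+\delta)\alpha/2$. Then

$$\varepsilon_0\ge(1-\delta)\frac{2G^2}{\alpha N}\ge(1-\delta)\,\varepsilon(N,\omega_dD).\qquad∎$$

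The second lower bound lets the mean reading follow a random walk. Its step sizes are chosen so that no spending schedule improves on the one in Algorithm 1 to first order.

**Theorem 6:** For squared loss, oblivious workers and a budget met in expectation,

$$\liminf_{B,T\to\infty}\frac{NR^*}{D^2T}\ge\frac{\pi^2}4.$$

*Proof:* Scale to $D=1$. Fix $K\ge2$ and $\delta$, and put

$$U_i=\sum_{j=i}^Kj^{-2},\qquad \Sigma=\sum_{i=1}^K\sqrt{U_i},\qquad A_i=\frac\Sigma{\sqrt{U_i}},\qquad A_0=0.$$

The $A_i$ are strictly increasing. Let $r_1=1/\delta$, and let $r_i=(A_i-A_{i-1})/(i-1)$ for $i\ge2$. Draw $\xi_i$ from the prior (9), scaled so that $\mathbb E\|\xi_i\|^2=r_i/N$. Then $J_i/d^2\le\hat N/r_i$. Put $\mu_j=\xi_1+\dots+\xi_j$ and $u=K^{-1}\sum_j\mu_j$.

Split the rounds into $K$ blocks of length $L=\lfloor T/K\rfloor$. In block $j$, let $P_t=x_t$ be drawn by (7) with $\nu_t=\mu_j$. The priors have radius $O(N^{-1/2})$, so (7) holds and $u\in\mathcal H$ for large $N$. In any remaining rounds put $P_t=u$, which gives nonnegative regret against $u$.

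A round in block $j$ has expected regret $\mathbb E\|h_t-\mu_j\|^2-\mathbb E\|u-\mu_j\|^2$. Let $E_j$ be the smallest value of the first term within the block, and let $\bar\rho_i$ be the sum of $\rho_t$ over block $i$.

Apply Theorem 2 with $\zeta_i=(A_i-A_{i-1})/A_j$, so that $z_s=A_i/A_j$ in block $i\le j$. It gives $\hat NE_j\ge A_j^2/X_j$, where

$$\begin{aligned}X_j&=\delta A_1^2+\sum_{i=2}^j(i-1)(A_i-A_{i-1})+\sum_{i\le j}\bar\rho_iA_i^2\\&=\delta A_1^2+jA_j+\sum_{i\le j}(\bar\rho_iA_i^2-A_i).\end{aligned}$$

Use $A_j^2/X_j\ge2A_j/j-X_j/j^2$ and sum over $j$:

$$\hat N\sum_jE_j\ge\sum_j\frac{A_j}j-2\delta A_1^2-\sum_iU_i(\bar\rho_iA_i^2-A_i).$$

The last sum equals $\Sigma^2(\sum_i\bar\rho_i-1)\le0$, so it may be dropped.

The increment $\xi_i$ occurs in $K-i+1$ of the $K$ means. Therefore

$$N\sum_j\mathbb E\|u-\mu_j\|^2=\sum_{i=2}^Kr_i\frac{(i-1)(K-i+1)}K\le\frac1K\sum_jA_j.$$

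The average regret is at least $L\sum_j(E_j-\mathbb E\|u-\mu_j\|^2)$, and some fixed $\xi$ attains at least this average. Letting $B,T\to\infty$ and then $\delta\to0$ gives

$$\liminf\frac{NR^*}T\ge\frac1K\sum_jA_j\Big(\frac1j-\frac1K\Big)=\Big(\frac1K\sum_j\sqrt{KU_j}\Big)\Big(\frac1K\sum_j\frac{K/j-1}{\sqrt{KU_j}}\Big).$$

For $y\in(0,1)$, we have $KU_{\lceil yK\rceil}\to1/y-1$ as $K\to\infty$. By Fatou's lemma, each factor has lower limit at least $\int_0^1\sqrt{1/y-1}\,dy=\pi/2$. ∎

*Proof of Theorem 3:* Fix $\delta>0$ and, by Theorem 1, a probe with $pv\le(1+\delta)\kappa$. Then $N'\sim B/(pv)$, and $v$ is a constant. Since $B\ln T=o(T)$, we have $v\Lambda N'=o(T)$ and $\ln T=o(T/B)$. Also $T/n^2=o(T/B)$. Theorem 4 and (11) give the upper bounds after letting $\delta\to0$.

Theorem 6 gives the lower bound in (a). Theorem 5 gives those in (b) and (c), because $\varepsilon(N,\omega_dD)$ is asymptotic to $2G^2/(\alpha N)$ for $\alpha>0$ and equals $\omega_dGD/\sqrt N$ for $\alpha=0$. ∎

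The direction of the gradient is needed to reach the constant in (b). Under (A), suppose prices depend on the loss only through $\|g_t\|$, as in [1] and [2]. All gradients in the proof of Theorem 5 have norm $G$, so these menus are constant on that instance. For constant menus, (3) gives $I_1\le C/M$, and the proof applies with $M$ in place of $\kappa$. Such mechanisms therefore lose a factor of at least $1+m_d^2$ in (b), which is $2$ for scalar data.

*3) Dependence on the Gradients:* The next result uses the same prior knowledge and the same notion of budget as (1). The quantity $\theta$ in (1) satisfies condition (16), because $c_t\le M$. Any value above $G\sqrt M$ may be replaced by $G\sqrt M$.

**Theorem 7:** Consider $\mathcal C(\alpha,G)$, reactive workers and (A). Given $\theta\in(0,G\sqrt M]$, there is a mechanism with the following guarantee. On every instance where its run satisfies

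$$\frac{\sqrt M}T\sum_t\mathbb E\|g_t\|\le\theta,\tag{16}$$

it spends at most $B$ in expectation, and

$$R\le\begin{cases}\dfrac{DT\theta}{\sqrt B}+GD\sqrt{B/M},&\alpha=0,\\[2ex]\dfrac{2G\sqrt M}\alpha\cdot\dfrac{T\theta}B+\dfrac{2G^2}\alpha(2+\ln T),&\alpha>0.\end{cases}$$

*Proof:* Tune OGD by Lemma 2 with $\tau=T\theta/(G\sqrt M)$ and $N=n$. Offer $M$ with probability

$$q_t=\min\{1,\ n\sqrt{\eta_t}\,\|g_t\|/(G\Xi)\},$$

and offer $0$ otherwise. This is a valid menu, since the buyer can draw a uniform threshold and compare it with $q_t$ as a function of the loss. Use $\hat g_t=g_t/q_t$ after a sale at price $M$, and $\hat g_t=0$ otherwise.

Put $\lambda_t=\mathbb E\|g_t\|/G$, so that $\sum_t\lambda_t\le\tau$. The expected payment is at most $Mn\sum_t\lambda_t\sqrt{\eta_t}/\Xi\le B$. Moreover,

$$\mathbb E\|\hat g_t\|^2\le G^2\lambda_t\Big(1+\frac\Xi{n\sqrt{\eta_t}}\Big).$$

By (12) and Lemma 2, $R\le\varepsilon(n)(\tau+\Lambda n)$. The bounds on $\varepsilon$ stated after (10) finish the proof. ∎

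A budget of $MT$ buys every datum, so we may assume $B\le MT$. The first case then recovers (1). The second replaces $T\theta/\sqrt B$ by $T\theta/B$, and $\sqrt T$ by $\ln T$.

### B. Budget Minimization for Certain Quality Level

Let $B^*$ be the infimum of the budgets that guarantee average regret $R/T\le R_0$.

**Corollary 1:** Let $R_0\to0$. In settings (a) and (b) of Theorem 3, if $\ln T=o(TR_0)$, then respectively

$$B^*\sim\frac{\pi^2D^2\kappa}{4R_0},\qquad B^*\sim\frac{2G^2\kappa}{\alpha R_0}.$$

In setting (c), if $\ln T=o(TR_0^2)$, then $B^*R_0^2/(\kappa G^2D^2)$ lies between $\omega_d^2-o(1)$ and $1+o(1)$.

*Proof:* Apply Theorem 3 at $1+\delta$ times each claimed upper value and at $1-\delta$ times each claimed lower value. The assumptions on $T$ ensure $B\ln T=o(T)$ at these budgets. Since $R^*$ is nonincreasing in $B$, letting $\delta\to0$ proves the claim. ∎

## VII. Numerical Results

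Table II evaluates the constants for arbitrary costs. The entries come from the formulas above; we report no experiments.

**TABLE II. Constants Under (A)**

| $d$ | $m_d$ | $\kappa/M$ | Limit of $BR^*/(D^2MT)$ in (a) | $\omega_d$ |
|---|---|---|---|---|
| 1 | 1 | 0.500 | 1.234 | 0.318 |
| 2 | 0.637 | 0.712 | 1.756 | 0.414 |
| 3 | 0.500 | 0.800 | 1.974 | 0.474 |
| $\to\infty$ | 0 | 1 | 2.467 | 1 |

For one access point, squared loss and oblivious workers, the minimax regret in the regime of Theorem 3 is asymptotic to $\pi^2D^2MT/(8B)$.

## VIII. Conclusion

We have shown that curvature lowers the regret of budgeted data pricing from order $T/\sqrt B$ to order $T/B$. When $B\to\infty$ and $B\ln T=o(T)$, we have found the exact constant for squared loss with oblivious workers and for strongly convex losses with reactive workers. Costs enter through the single number $\kappa$, which accounts for the information in refusals.

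Three questions remain open here. We have not determined the exact constant for general strongly convex losses with oblivious workers, or for convex losses in a fixed dimension. We have also not treated cost laws that are unknown or have infinite support, beyond the guarantee for arbitrary costs.
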